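\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{Hybrid Obstacle Avoidance for Any Number of Small Vehicles\\
in Smooth Workspaces without Bottlenecks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $N$ identical spherical vehicles with single-integrator dynamics in a
workspace of dimension $n\ge2$, we construct a centralized hybrid feedback that
makes any nominal motion of bounded speed free of collisions, without knowing
its future. The added speed is at most a constant times the nominal speed bound.
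The displacement of each vehicle is at most a constant times the displacement
needed in its surroundings to restore a prescribed, arbitrarily thin, safety
margin. The constant does not depend on $N$. We assume that the vehicles start
with this margin, that the workspace is uniformly smooth and volume doubling,
and that the vehicles are small relative to the smoothness radius of the
boundary. In this class of workspaces, such a constant exists, uniformly in the
number and size of the vehicles, if and only if the workspace satisfies an $L^1$
Poincar\'e inequality. Every connected workspace with a compact $C^2$ boundary
qualifies.
\end{abstract}

\section{Introduction}
A common way to steer vehicles safely is to design a nominal controller that
ignores collisions and to modify it where needed. Navigation functions
\cite{KR,DLKZ} and barrier-function filters \cite{WAE} enforce safety, but a
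continuous feedback cannot in general enforce global convergence as well. With
several vehicles this obstruction appears as deadlock. Recent remedies include
coupled barrier functions \cite{RSI} and decision dynamics for conflicts that
can be resolved by changing speed along prescribed paths \cite{SSL}.

For one vehicle, hybrid feedback removes the obstruction \cite{SMTT,BKZ}.
Berkane, Bisoffi and Dimarogonas \cite{BBD} treated a spherical obstacle in
$\R^n$ and retained the nominal law outside an arbitrarily thin shell, a
property called \emph{semiglobal preservation}. Hybrid controllers were later
given for ellipsoids \cite{BBD2} and for convex obstacles \cite{SPT}. It is not
clear from these results whether preservation can hold for a large fleet. The
nominal controller may send all vehicles through one point, or permute a tightly
packed formation, and the effort needed to stay safe could grow with the number
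of vehicles.

The closest answers that we know come from computational geometry. Demaine et
al.\ \cite{DFKMS} reconfigure labeled disks in the obstacle-free plane in a time
proportional to the largest individual distance. Their planner is offline and
needs a fixed amount of separation, see also \cite{CHY}. They also show that,
without separation, a factor of order $N^{1/4}$ can be unavoidable. The effect
of the shape of a bounded grid domain is studied in \cite{FKKNRS}. For a single
moving point, the pursuit strategy of Abel et al.\ \cite{Abel} follows online,
from outside a polygon or polyhedron, a target that moves through it.

In this work, we give an online construction for any number of vehicles in
dimension $n\ge2$, with obstacles and with any positive initial safety margin.
Its constants are independent of the number of vehicles. Its effect is local: a
conflict displaces only vehicles within a distance proportional to the
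correction that it requires. The workspace is assumed to be uniformly smooth and
volume doubling, and the vehicles to be sufficiently small. Under these
assumptions we also determine when such a result is possible. The necessary and
sufficient condition is a Poincar\'e inequality, which expresses the absence of
bottlenecks. The result is one of existence. The controller is centralized, its
constants are large, and no claim is made about computational cost.

Several ingredients are borrowed. The correction is hidden from the nominal
controller as in anti-windup design \cite{TK}. Hysteresis whose width is
proportional to the distance from the admissible set appears in \cite{Abel}, and
tilings and flows are used for reconfiguration in \cite{DFKMS}. Paths are
extracted from the Poincar\'e inequality by a max-flow argument as in \cite{FO},
then rounded as in \cite{RT} and scheduled by \cite{LMR}. The main new step is
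to run such updates at all scales at once while losing only an arbitrarily small
fraction of the packing density.

Section~\ref{sec:pre} collects notation and two basic lemmas, and
Section~\ref{sec:prob} states the objectives. The controller is built in
Section~\ref{sec:ctrl} and analyzed in Section~\ref{sec:main}. Examples follow
in Section~\ref{sec:ex}. The lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean norm, $\B_R(y)$ for the closed ball of
radius $R$ about $y$, $|\cdot|$ for the volume of a set, $\#$ for cardinality,
and $s_+:=\max\{s,0\}$. A set is \emph{$d$-separated} if its points have mutual
distances at least $d$. A \emph{configuration} is a point
$x=(x_1,\dots,x_N)\in(\R^n)^N$. We set $\|x\|_\infty:=\max_i\|x_i\|$ and measure
the length of a path of configurations in this norm.

A \emph{workspace} is a nonempty open set $\W\subset\R^n$, and
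$\Ob:=\R^n\setminus\W$ is the obstacle set. The configurations that are safe for
vehicles of diameter $d$ form the closed set
\[
\X_d:=\{x:\ \|x_i-x_j\|\ge d\text{ for }i\ne j,\ \
\dist(x_i,\Ob)\ge d/2\text{ for all }i\}.
\]
If $x\in\X_d$ and $\|x'-x\|_\infty\le\sigma<d/2$, then $x'\in\X_{d-2\sigma}$.

The workspace is \emph{$\rho$-smooth} if each $p\in\partial\W$ has a unit vector
$\nu$ such that the open balls of radius $\rho$ about $p+\rho\nu$ and
$p-\rho\nu$ lie in $\W$ and in $\Ob$, respectively. Comparison with these balls
gives
\begin{equation}\label{eq:flat}
\big|\dist(y,\Ob)-(\nu^\top(y-p))_+\big|\le\frac{\|y-p\|^2}{2\rho}
\qquad\text{for all }y\in\R^n,
\end{equation}
and the same bound on $|\nu^\top(y-p)|$ when $y\in\partial\W$.

Let $\Lambda\ge1$ and $\rho\ge8\Lambda^2$. Choose a maximal $\Lambda$-separated
subset $V$ of $\{y:\dist(y,\Ob)\ge\Lambda\}$. Moving along the normal $\nu$
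shows that each point of $\W$ is within $2\Lambda$ of $V$. Assigning each point
of $\W$ to a nearest point of $V$, with ties broken in a fixed order, partitions
$\W$ into \emph{cells of size $\Lambda$}. We use the same letter $c$ for a cell
and its center. A cell contains the open ball of radius $\Lambda/2$ about its
center and lies in $\B_{2\Lambda}(c)$. Two cells are \emph{adjacent} if their
centers are within $5\Lambda$. The degrees of this graph are bounded in terms of
$n$.

\begin{lemma}\label{lem:cells}
There is $\Delta=\Delta(n)>0$ and, for each $\eta\in(0,1)$, a number
$\Lambda_0(n,\eta)\ge1$ such that every cell $c$ of size $\Lambda\ge\Lambda_0$
has the following properties for all $d\in[1,2]$.
\begin{itemize}
\item[a)] A $d$-separated subset of $c$ has at most $(1+\eta)\Delta|c|/d^n$
points.
\item[b)] There is a $d$-separated set of at least $(1-\eta)\Delta|c|/d^n$
points at distance at least $d$ from $\R^n\setminus c$. We fix such a set and
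call its points the \emph{$d$-sites} of $c$.
\item[c)] The points within $\sqrt\Lambda$ of the cell have volume at most
$(1+\eta)|c|$.
\end{itemize}
\end{lemma}

The next lemma puts two standard facts on bipartite graphs in the form that we
need.

\begin{lemma}\label{lem:comb}
Let each of finitely many objects have an origin cell and a destination cell,
possibly equal.
\begin{itemize}
\item[a)] Given weights in $[0,1]$, one can select all objects of weight $1$,
none of weight $0$, and some others so that the following holds. Among the
objects with any given origin, the number selected is within $1$ of their total
weight, and likewise for any given destination.
\item[b)] Suppose that each cell is the origin of at most $M$ objects and the
destination of at most $M$. Then the objects can be split into $M$ groups, each
with distinct origins and distinct destinations, such that the number of objects
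in each cell varies monotonically when the groups are transferred one after
another.
\end{itemize}
\end{lemma}

Hybrid systems are written in the flow and jump notation of \cite{GST}.

\section{Problem Formulation}\label{sec:prob}
We consider $N$ spherical vehicles of diameter $\epsilon$ with dynamics
\[
\dot x_i=u_i,\qquad x_i,u_i\in\R^n,\quad n\ge2 .
\]
\begin{assumption}\label{ass}
The workspace is $\rho$-smooth for some $\rho>0$. It is also volume doubling:
there is $A\ge1$ with $|\W\cap\B_{2R}(y)|\le A\,|\W\cap\B_R(y)|$ for all
$y\in\W$ and $R>0$.
\end{assumption}

Let $\kappa$ be a nominal feedback for the fleet. We introduce a
\emph{correction} $e\in(\R^n)^N$ as a controller state and apply
\[
u=\kappa(x-e)+\dot e,\qquad e(0)=0 .
\]
Then $r:=x-e$ solves the nominal closed loop $\dot r=\kappa(r)$ with
$r(0)=x(0)$. We assume only that each $r_i$ is Lipschitz in time with a known
constant $\bar v>0$. Thus $\kappa$ may be dynamic or time varying, additive
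disturbances may be included in $r$, and the points $r_i$ may pass through each
other and through $\Ob$. The correction must depend causally on $r$.

Fix a margin $\delta>0$ and put $\epsilon':=(1+\delta)\epsilon$. For every such
$r$ with $r(0)\in\X_{\epsilon'}$, our objectives, with a constant $C$, are:
\begin{itemize}
\item[i)] $x(t)\in\X_\epsilon$ for all $t\ge0$;
\item[ii)] $\|\dot e_i(t)\|\le C\bar v$ for all $i$ and almost all $t$;
\item[iii)] for all $t$, all $i$ and \emph{every} $z\in\X_{\epsilon'}$,
\begin{equation}\label{eq:local}
\|x_i(t)-r_i(t)\|\le\max_j\big(C\|z_j-r_j(t)\|-\|r_i(t)-r_j(t)\|\big)_+ .
\end{equation}
\end{itemize}
Objective i) is safety and ii) bounds the effort. Objective iii) compares the
controller with any instantaneous relocation $z$ that restores the margin. With
$z=r(t)$ it gives $x(t)=r(t)$ whenever $r(t)\in\X_{\epsilon'}$, which is
semiglobal preservation at the level of trajectories. With the nearest $z$ it
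gives $\|x-r\|_\infty\le C\min_{z\in\X_{\epsilon'}}\|z-r\|_\infty$. The
subtracted term expresses locality: a vehicle that $z$ displaces by $b$ does not
enter the bound for vehicles whose nominal positions are farther than $Cb$ from
its own.

The objectives cannot in general be met by a rule that is continuous in $r$. Take
one vehicle, a spherical obstacle and a large concentric ball $\B$. Let $r$ move
linearly, in a fixed time, from a fixed start to $y\in\B$. The final value of
$x$ avoids the center and equals $y$ when $y\in\partial\B$. If it were
continuous in $y$, radial projection would retract $\B$ onto $\partial\B$.

We ask when $C$ can be chosen independently of $N$. The answer involves the
\emph{Poincar\'e inequality}
\begin{equation}\label{eq:PI}
\min_{\alpha\in\R}\int_{\W\cap\B_R(y)}|f-\alpha|\ \le\
AR\int_{\W\cap\B_{AR}(y)}\|\nabla f\|
\end{equation}
for all $y\in\W$, $R>0$ and Lipschitz $f:\R^n\to\R$. It prevents a small
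interface from separating two large nearby regions. Both \eqref{eq:PI} and
doubling persist when $A$ is increased, so we use one constant for the two.

\section{Proposed Hybrid Control Algorithm for Obstacle and Collision Avoidance}
\label{sec:ctrl}
In this section, Assumption~\ref{ass} and \eqref{eq:PI} are in force. We scale
lengths so that $\epsilon=1$, which does not change $A$. Decreasing $\delta$
strengthens the objectives, so we take $\delta\le1$. Put
\[
d_j:=1+(4-j)\delta/4,\qquad j=0,\dots,4,
\]
so that $d_0=\epsilon'$ and $d_4=\epsilon$, and fix $\eta\in(0,1)$ with
\begin{equation}\label{eq:eta}
(1+\eta)^3/d_0^n\le(1-\eta)/d_1^n .
\end{equation}
All parameters below depend only on $n,\delta,A$. We require $\rho\ge\Gamma$,
where $\Gamma$ is chosen last.

The controller samples $r$ at the times $t_k:=k\sigma/\bar v$, with $\sigma$
given in \eqref{eq:sigma}. The samples $r^k:=r(t_k)$ satisfy
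$\|r^{k+1}-r^k\|_\infty\le\sigma$. At step $k$ the controller updates a virtual
position for each vehicle, derives a safe target configuration from these
positions, and plans the motion to that target.

\subsection{Virtual positions}
A virtual position is a cell. Virtual positions may coincide, but no cell may be
overfilled. In one step, each of them may move to an adjacent cell. The
following lemma is the only place where doubling and \eqref{eq:PI} are used.

\begin{lemma}\label{lem:route}
There is an integer $H_0=H_0(n,A)\ge1$ with the following property for cells of
any size $\Lambda$. Let $R\ge\Lambda$, and let objects have distinct origins and
distinct destinations, all centered in one ball of radius $R$. Then they can be
brought to their destinations in at most $H_0R/\Lambda$ steps, with at most
$H_0$ of them in any cell at any step.
\end{lemma}

Put $H:=24H_0$ and $K:=50(8\sqrt n+1)^n$, and choose $\lambda>0$ with
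\begin{equation}\label{eq:lambda}
\lambda\le1/200,\qquad (H+1)\lambda\le1/2,\qquad(210K+H_0)\lambda\le\eta .
\end{equation}
Choose $\Lambda\ge\Lambda_0(n,\eta)$ so large that the \emph{capacity}
\[
m(c):=(1+\eta)\Delta|c|/d_0^n
\]
of every cell of size $\Lambda$ is at least $1/\lambda$. These are the
\emph{small cells}. Fix an integer $M$ that is at least twice every capacity,
and put $T:=4H_0M$ and $L_0:=2\Lambda/\lambda$.

The correction needed near a point $y\in\R^n$, and the length scale at which the
controller works there, are
\begin{equation}\label{eq:E}
E^k(y):=\min_{z\in\X_{d_0}}\ \max_j
\big(\|z_j-r_j^k\|-\lambda^2\|y-r_j^k\|\big)_+,\qquad
L^k(y):=L_0+E^k(y)/\lambda .
\end{equation}
The minimum exists because $\X_{d_0}$ is closed and contains $r^0$, and the cost
is continuous and radially unbounded in $z$. Directly from \eqref{eq:E},
\begin{equation}\label{eq:lip}
|L^k(y)-L^k(y')|\le\lambda\|y-y'\|,\qquad|L^{k+1}(y)-L^k(y)|\le2\sigma/\lambda .
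\end{equation}

A \emph{patch} is a pair $(q,\ell)$ with size $\ell\in\{1,2,4,\dots\}$ and
center $q\in(\ell/\sqrt n)\mathbb Z^n$. Its \emph{zone} is $\B_{H\ell}(q)$. Two
distinct patches are \emph{neighbors} if their zones meet and their sizes differ
by a factor of at most $8$. The number of neighbors of a patch is bounded in
terms of $n$ and $H$. Let $P$ be a multiple of $8$ larger than eight times this
bound, and set
\begin{equation}\label{eq:sigma}
\sigma:=\min\{\lambda^2/(4PT),\ \delta/32\}.
\end{equation}
Each patch receives a residue modulo $P$. Its \emph{slots} are the intervals of
steps $[jT\ell,(j+1)T\ell)$ with $j\ge0$ in that residue class. We choose the
residues so that neighbors have disjoint slots. This can be done one patch at a
time, because the slots of a neighbor exclude at most eight residues.

Each vehicle has a \emph{home} $h_i$, which is a small cell and is initially the
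one containing $r_i^0$. Its virtual position $y_i^k$ is its home, except while it
travels in item 3) below. If a slot of $(q,\ell)$ starts at step $k$ and
\begin{equation}\label{eq:elig}
\ell\le L^k(q)\le4\ell,
\end{equation}
then the patch performs a \emph{refresh}, which is said to run throughout that
slot.
\begin{itemize}
\item[1)] Take a minimizer $z$ for $E^k(q)$. Give vehicle $i$ the weight
$\varphi(r_i^k)$, where $\varphi(y):=\min\{1,(3-\|y-q\|/\ell)_+\}$. Vehicles of
positive weight are \emph{involved}. The origin of an involved vehicle is its
home, and its destination is the small cell containing $z_i$.
\item[2)] Select involved vehicles by Lemma~\ref{lem:comb}a), and split the
selected ones into $M$ groups by Lemma~\ref{lem:comb}b).
\item[3)] Let the groups travel one after another, by Lemma~\ref{lem:route} with
$R=4\ell$. When a whole group has arrived, its destinations become its new homes.
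\end{itemize}
Only finitely many patches have involved vehicles at any step. The cutoff
$\varphi$ blends the old and new assignments gradually. A sharp cutoff could
double the occupancy of the cells along its edge.

\begin{lemma}\label{lem:virtual}
The procedure is well defined, and each refresh is completed within its slot.
For all $i$ and $k$,
\[
\|y_i^{k+1}-y_i^k\|\le5\Lambda,\qquad\|y_i^k-r_i^k\|\le4HL^k(r_i^k).
\]
At each step, each small cell $c$ is the virtual position of at most
$(1+\eta)m(c)$ vehicles.
\end{lemma}

\subsection{Target configurations}
The \emph{large cells} are cells of size $\Lambda':=(8HL_0+2\Lambda)^2$. At step
$k$, vehicle $i$ is \emph{crowded} if $L^k(r_i^k)>2L_0$. It is \emph{in
conflict} if $\dist(r_i^k,\Ob)<d_1/2$ or $\|r_i^k-r_j^k\|<d_1$ for some $j\ne i$.
It is \emph{flagged} if it is crowded or in conflict.

Assign each flagged vehicle to the large cell containing the center $y_i^k$, and
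each unflagged vehicle to the large cell containing $r_i^k$. A large cell is
\emph{managed} if a flagged vehicle is assigned to it. The vehicles assigned to a
managed cell receive distinct $d_1$-sites of that cell as their targets $a_i^k$.
All other vehicles receive $a_i^k:=r_i^k$.

\begin{lemma}\label{lem:target}
There are enough sites for this rule. Moreover, $a^0=r^0$, $a^k\in\X_{d_1}$, and
$\|a_i^k-y_i^k\|\le D_0:=4\Lambda'+8HL_0$ for all $i$ and $k$.
\end{lemma}

\subsection{Motion between samples}
Consecutive targets differ by a bounded amount. The next lemma joins them by a
safe path of bounded length, however many vehicles have to move.

\begin{lemma}\label{lem:move}
For $1\le d'<d\le2$ and $D>0$ there is $R_0=R_0(n,d,d',D)$ such that the
following holds if $\rho\ge R_0$. Any $a,b\in\X_d$ with $\|a-b\|_\infty\le D$
are joined by a path in $\X_{d'}$ of length at most $R_0$. Along it, vehicle $i$
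moves only if $\|a_i-a_j\|\le R_0$ for some $j$ with $a_j\ne b_j$.
\end{lemma}

Let $R_0$ correspond to $d=d_2$, $d'=d_3$ and $D:=2D_0+5\Lambda+1$, and put
$\Gamma:=\max\{R_0,8\Lambda'^2\}$. At time $t_k$ the controller stores the path
$\gamma:[0,1]\to\X_{d_3}$ from $x(t_k)$ to $a^k$ given by Lemma~\ref{lem:move},
parametrized at constant speed. The closed loop is
\begin{equation}\label{eq:hyb}
\begin{aligned}
&\dot x=\kappa(x-e)+\tfrac{\bar v}{\sigma}\gamma'(\tau),\quad
\dot e=\tfrac{\bar v}{\sigma}\gamma'(\tau),\quad
\dot\tau=\tfrac{\bar v}{\sigma},&&\tau\in[0,1],\\
&x^+=x,\quad e^+=e,\quad\tau^+=0,\quad(\xi,\gamma)^+=\mathbf J(\xi,x,e),&&\tau=1 .
\end{aligned}
\end{equation}
The memory $\xi$ holds the step number, the homes and the running refreshes, and
$(\xi,\gamma)$ is constant during flows. The map $\mathbf J$ performs the updates
described above, with all choices resolved by a fixed rule. The controller is
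started with $e=0$, $\tau=0$ and the data of step $0$.

\section{Main Result}\label{sec:main}
We can now identify the workspaces in which the objectives of
Section~\ref{sec:prob} can be met uniformly.

\begin{theorem}\label{thm}
Let $n\ge2$ and let Assumption~\ref{ass} hold.
\begin{itemize}
\item[a)] If \eqref{eq:PI} holds, then for each $\delta>0$ there are $C$ and
$\Gamma$, depending only on $n,\delta,A$, with the following property. For every
$\epsilon\le\rho/\Gamma$, every $N$, and every nominal trajectory with speeds at
most $\bar v$ and $r(0)\in\X_{\epsilon'}$, the hybrid controller \eqref{eq:hyb}
achieves objectives i)--iii).
\item[b)] Conversely, suppose that for some $\delta$ and $C$, and for arbitrarily
small $\epsilon$, objectives i)--iii) can be achieved for every $N$, even by a
rule that knows the future of $r$. Then \eqref{eq:PI} holds with a constant
depending only on $n,\delta,C$.
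\end{itemize}
\end{theorem}

Taking the goal as the comparison configuration $z$ in \eqref{eq:local} transfers
every nominal stability estimate to the safe closed loop.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm}a), every $g\in\X_{\epsilon'}$ satisfies
\[
\|x(t)-g\|_\infty\le(1+C)\|r(t)-g\|_\infty\qquad\text{for all }t\ge0 .
\]
In particular, take the nominal law $\kappa_i(x)=-k_0(x_i-g_i)$ with $k_0>0$, and
$\bar v\ge k_0\|x(0)-g\|_\infty$. From every $x(0)\in\X_{\epsilon'}$, the fleet
moves without collisions and
$\|x(t)-g\|_\infty\le(1+C)\exp(-k_0t)\|x(0)-g\|_\infty$.
\end{corollary}

A linear nominal motion shows in the same way that any $a,b\in\X_{\epsilon'}$
are joined in $\X_\epsilon$ by a path of length at most $(1+C)\|a-b\|_\infty$.
This gives the constant stretch of \cite{DFKMS} for every positive margin, in
every dimension $n\ge2$, and in all workspaces covered by Theorem~\ref{thm}a).
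By the lower bound in \cite{DFKMS}, the theorem fails for $\delta=0$ already when
$\W=\R^2$.

\subsection{Proof of Theorem \ref{thm}}
To prove a), we use the normalization of Section~\ref{sec:ctrl} and first check
that Lemma~\ref{lem:move} applies at every sample. At step $0$ we have
$x(0)=a^0$, so the path is constant. On $[t_k,t_{k+1}]$,
\begin{equation}\label{eq:e}
e(t)=\gamma(\tau)-r^k,\qquad x(t)=\gamma(\tau)+r(t)-r^k .
\end{equation}
Hence $e(t_{k+1})=a^k-r^k$ and $\|x(t_{k+1})-a^k\|_\infty\le\sigma$. By
Lemmas~\ref{lem:virtual} and \ref{lem:target}, $x(t_{k+1})$ and $a^{k+1}$ belong
to $\X_{d_2}$ and differ by at most $\sigma+2D_0+5\Lambda\le D$. The controller
is therefore defined for all times.

By \eqref{eq:e}, $x(t)\in\X_{d_3-2\sigma}\subset\X_1$, which is i). Also
$\|\dot e_i\|\le R_0\bar v/\sigma$, which is ii).

For iii), write $\lesssim$ for inequalities up to factors depending only on
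$n,\delta,A$, and put $L_i^k:=L^k(r_i^k)\ge L_0\ge1$. Lemmas~\ref{lem:virtual}
and \ref{lem:target} give $\|a_i^k-r_i^k\|\lesssim L_i^k$. Since $\gamma$ has
length at most $R_0$,
\begin{equation}\label{eq:esize}
\|e_i(t)\|\lesssim L_i^{k-1}\qquad\text{for }t\in[t_k,t_{k+1}],\ k\ge1 .
\end{equation}
There is nothing to prove if $e_i(t)=0$. So let $t\in[t_k,t_{k+1}]$ and
$e_i(t)\ne0$, which forces $k\ge1$. We claim that there are $s\in\{k-1,k\}$ and a
vehicle $i'$, flagged at step $s$, such that
\begin{equation}\label{eq:near}
\|r_i^s-r_{i'}^s\|\lesssim L_{i'}^s .
\end{equation}

Suppose first that $a_i^s\ne r_i^s$ for some $s\in\{k-1,k\}$. If $i$ is flagged
at step $s$, take $i'=i$. Otherwise $r_i^s$ lies in the same large cell as the
center $y_{i'}^s$ of a flagged vehicle, and
$\|r_i^s-r_{i'}^s\|\le4\Lambda'+4HL_{i'}^s$.

Suppose next that $a_i^s=r_i^s$ for both values of $s$. Then $x_i(t_k)=r_i^k$,
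and vehicle $i$ moves along $\gamma$. By Lemma~\ref{lem:move},
$\|r_i^k-x_l(t_k)\|\le R_0$ for some $l$ with $x_l(t_k)\ne a_l^k$. The last
condition says that $a_l^{k-1}-r_l^{k-1}\ne a_l^k-r_l^k$, so the first case
applies to $l$ and provides $s$ and $i'$. By \eqref{eq:lip} and
\eqref{eq:esize}, $\|x_l(t_k)-r_l^k\|\lesssim L_l^{k-1}\lesssim L_{i'}^s$. The
triangle inequality now gives \eqref{eq:near}.

From \eqref{eq:lip}, \eqref{eq:esize} and \eqref{eq:near} we also obtain
$\|e_i(t)\|\lesssim L_{i'}^s$. Fix $z\in\X_{d_0}$ and put
$b_j:=\|z_j-r_j^s\|$. If $i'$ is crowded, then \eqref{eq:E} provides $j$ with
\[
b_j-\lambda^2\|r_{i'}^s-r_j^s\|\ \ge\ E^s(r_{i'}^s)\ \ge\ \lambda L_{i'}^s/2
\ \ge\ 2\Lambda .
\]
If $i'$ is in conflict and not crowded, then $L_{i'}^s\le2L_0$. In that case
either $i'$ or a vehicle in conflict with it, call it $j$, has
$b_j\ge(d_0-d_1)/2=\delta/8$. In both cases $b_j\ge\delta/8$ and
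$L_{i'}^s+\|r_{i'}^s-r_j^s\|\lesssim b_j$. Since
$\|r(t)-r^s\|_\infty\le2\sigma\le b_j/2$, we conclude that
\[
\|e_i(t)\|+\|r_i(t)-r_j(t)\|\lesssim b_j\le2\|z_j-r_j(t)\| .
\]
This is \eqref{eq:local}.

To prove b), fix $y\in\W$, $R>0$ and a Lipschitz function $f$. For a small
admissible $\epsilon\le R$, let $a_1,\dots,a_N$ be the points of
$\epsilon'\mathbb Z^n\cap\B_R(y)$ at distance at least $\epsilon'/2$ from $\Ob$.
Given a permutation $\pi$, let $r_i$ move linearly from $a_i$ to $a_{\pi(i)}$ in
time $2R/\bar v$ and then stop. By iii), $x_i$ also reaches $a_{\pi(i)}$ at that
time. By ii), its speed is at most $(1+C)\bar v$. By i), the open balls of
diameter $\epsilon$ about the points $x_i(t)$ are disjoint, and during the motion
they lie in $\Omega:=\W\cap\B_{(2C+4)R}(y)$.

Let $F(w)$ be the average of $f$ over the ball of diameter $\epsilon$ about $w$,
and let $\omega\epsilon^n$ be the volume of that ball. Disjointness gives
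$\sum_i\|\nabla F(x_i(t))\|\le(\omega\epsilon^n)^{-1}\int_\Omega\|\nabla f\|$.
Integrating along the motion and averaging over $\pi$, we get
\[
\frac1N\sum_{i,j}|F(a_i)-F(a_j)|\le
\frac{2(1+C)R}{\omega\epsilon^n}\int_\Omega\|\nabla f\| .
\]
Multiply by $\epsilon'^n$ and let $\epsilon\to0$. Then $F\to f$ uniformly, and
the Riemann sums converge because $S:=\W\cap\B_R(y)$ has a boundary of measure
zero. Thus
\[
\frac1{|S|}\int_S\int_S|f(w)-f(w')|\,dw\,dw'\le
\frac{2(1+C)(1+\delta)^n}{\omega}\,R\int_\Omega\|\nabla f\| .
\]
The left side is at least $\min_\alpha\int_S|f-\alpha|$, which proves
\eqref{eq:PI}.\hfill$\square$

\section{Examples}\label{sec:ex}
Let $\W$ be a connected domain with compact $C^2$ boundary in $\R^n$, $n\ge2$.
It may be a bounded room, or the exterior of finitely many bounded obstacles of
any shape and topology. Such a domain is $\rho$-smooth for some $\rho>0$ and is a
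uniform domain. Uniform domains in $\R^n$ are volume doubling and satisfy
\eqref{eq:PI}, see \cite{BS}. Theorem~\ref{thm}a) and Corollary~\ref{cor}
therefore apply to all sufficiently small vehicles, even in a room filled with as
many of them as the margin allows. The exterior of a ball, considered in
\cite{BBD}, is a special case.

In contrast, consider the hourglass
\[
\W=\{y\in\R^n:\ y_2^2+\dots+y_n^2<1+y_1^2\}.
\]
It is $\tfrac12$-smooth. It is doubling because each ball centered in $\W$
contains a ball of comparable radius that lies in $\W$. For
$f(y)=\max\{-1,\min\{1,y_1\}\}$ and balls centered at the origin, the left side
of \eqref{eq:PI} grows like $R^n$, whereas the right side grows like $R$. By
Theorem~\ref{thm}b), no controller achieves the objectives in this workspace with
a constant independent of the number and size of the vehicles.

\appendix
\section{Proofs of the Lemmas}

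\subsection{Proof of Lemma \ref{lem:cells}}
Let $Q(R)$ be the largest size of a $1$-separated set in a closed cube of side
$R$. Repeating such a set periodically with unit gaps, and then covering by cubes
of side $R'$, gives
\[
k^nQ(R)\le Q(k(R+1))\le\lceil k(R+1)/R'\rceil^nQ(R').
\]
Letting $k\to\infty$ shows that $\Delta:=\inf_{R'>0}Q(R')/R'^n$ satisfies
$\Delta R^n\le Q(R)\le\Delta(R+1)^n$ for all $R>0$.

The boundary of a cell $c$ lies in at most $9^n$ bisecting hyperplanes and in
$\partial\W\cap\B_{2\Lambda}(c)$. The latter set is within distance $1$ of a
hyperplane, since $\rho\ge8\Lambda^2$. Hence the points within $\sqrt{n\Lambda}$
of the boundary of $c$ have volume $O(\Lambda^{n-1/2})=o(|c|)$, with constants
depending only on $n$. This proves c).

Tile $\R^n$ by cubes of side $s=\sqrt\Lambda$. The cubes that meet $c$ have total
volume $(1+o(1))|c|$, and so do those contained in $c$. A cube holds at most
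$\Delta(s/d+1)^n$ points of a $d$-separated set, which gives a). The concentric
cube of side $s-2d$ holds a $d$-separated set of at least $\Delta(s/d-2)^n$
points, which gives b).

\subsection{Proof of Lemma \ref{lem:comb}}
View the objects as the edges of a bipartite multigraph from origins to
destinations. For a), constrain each edge variable to lie between the floor and
the ceiling of its weight. Constrain likewise the sum at each vertex by the floor
and the ceiling of the total weight there. The weights satisfy these constraints.
The incidence matrix is totally unimodular, so there is an integer solution
\cite{Sch}.

For b), view the objects as arcs between cells. Add dummy arcs from cells with an
excess of arrivals to cells with an excess of departures until all cells are
balanced. Then add dummy loops until all in-degrees and out-degrees equal $M$. By
K\H{o}nig's theorem, an $M$-regular bipartite multigraph splits into $M$ perfect
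matchings \cite{Sch}. The real arcs of these matchings are the groups. If a cell
has at least as many arrivals as departures, the only dummy arcs entering it are
loops. A matching with a real arc leaving this cell thus has a real arc entering
it, so its count never decreases. The other case is symmetric.

\subsection{Proof of Lemma \ref{lem:route}}
Rescale so that $\Lambda=1$. Here $\lesssim$ hides factors depending only on $n$
and $A$. For $y\in V$, put $V(y,R):=V\cap\B_R(y)$. The cells have comparable
volumes and lie within distance $2$ of their centers. For $R\ge4$, doubling gives
\[
\#V(y,2R)\lesssim|\W\cap\B_{4R}(y)|\lesssim|\W\cap\B_{R/2}(y)|\lesssim\#V(y,R).
\]
For $R<4$ the resulting inequality between cardinalities is immediate.

\emph{Cuts.} Let $U\subset V$ and $R\ge1$. Let $\beta$ be the number of edges
between $U$ and $V\setminus U$ with both ends in $V(y,10AR)$. We claim that
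\begin{equation}\label{eq:cut}
\min\{\#(V(y,R)\cap U),\ \#(V(y,R)\setminus U)\}\lesssim R\beta .
\end{equation}
Call a cell outside $U$ a rim cell if it is adjacent to a cell of $U$. The
function $f(w):=\min\{1,(3-\dist(w,U))_+\}$, with $U$ viewed as a set of centers,
is $1$-Lipschitz. It equals $1$ on the cells of $U$ and $0$ on the other cells
that are not rim cells. At most $\beta$ rim cells meet $\B_{3AR}(y)$, and the
cells of $V(y,R)$ lie in $\B_{3R}(y)$. Hence \eqref{eq:PI} on $\B_{3R}(y)$ gives
\[
\min\{\#(V(y,R)\cap U),\ \#(V(y,R)\setminus U)-\beta\}\lesssim R\beta,
\]
and \eqref{eq:cut} follows.

\emph{Flows.} Let $\mu_{y,s}$ be the uniform distribution on $V(y,s)$. Suppose
that $y,y'\in V$, $1/2\le s\le s'$ and $\B_{s'}(y')\subset\B_{3s}(y)$, and put
$Z:=\#V(y,30As)$. By doubling, the supports of $\mu_{y,s}$ and $\mu_{y',s'}$ both
have cardinality comparable to $Z$. By \eqref{eq:cut} with $R=3s$, every $U$
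satisfies
\[
|\mu_{y,s}(U)-\mu_{y',s'}(U)|\lesssim s\beta/Z .
\]
The max-flow min-cut theorem gives a flow from the first distribution to the
second, inside $V(y,30As)$, that carries $\lesssim s/Z$ on each edge. Decomposing
it gives a random path whose ends have these two distributions. The path uses
each edge with probability $\lesssim s/Z$, so its expected length is
$\lesssim s$.

\emph{Paths.} Let $s_j:=2^{j-1}$ and choose $J$ with $R\le s_J<2R$. For an object
with origin $a$ and destination $b$, concatenate such random paths along
\[
\mu_{a,s_0},\ \mu_{a,s_1},\dots,\mu_{a,s_J},\ \mu_{b,s_J},\dots,\mu_{b,s_0}.
\]
The pieces on the side of $b$ are reversed, and each piece is sampled
conditionally on starting where the previous one ends. The result joins $a$ to
$b$ and has expected length $\lesssim R$.

Fix an edge and a level $j$, and suppose that $Y$ origins lie within $30As_j$ of
both ends of the edge. The origins are distinct, so doubling gives
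$Y\lesssim\#V(a,30As_j)$ for each such origin $a$. The pieces of level $j$ based
at origins therefore use the edge $\lesssim s_j$ times in total expectation. The
same holds for destinations. Summing over $j$, the expected load of the edge is
$\lesssim R$.

Condition each path on having length at most twice its expected length. By
Markov's inequality this at most doubles the expected loads. Erase loops, and
sample the paths independently. The load of an edge is now a sum of independent
indicators. By Chernoff's bound it is at least $t$ with probability at most
$2^{-t}$, provided that $t$ is at least six times its mean. Only $\lesssim R^n$
edges can be used. Taking $t$ to be a sufficiently large multiple of $R$, we
obtain simple paths whose lengths and edge loads are all $\lesssim R$.

\emph{Schedule.} We use the theorem of Leighton, Maggs and Rao \cite{LMR}. If
packets have prescribed paths without repeated edges, and all path lengths and
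edge loads are at most $D$, then the packets can be delivered in $O(D)$ steps.
Apart from packets that have not started or have already arrived, only $O(1)$
packets wait at or cross each edge at each step. Both implied constants are
absolute. Our graph has bounded degree, and each cell is the origin and the
destination of at most one object each. The lemma follows.

\subsection{Proof of Lemma \ref{lem:virtual}}
We begin with three facts about the schedule.

\textit{(F1)} By \eqref{eq:lip} and \eqref{eq:sigma}, over $2PT\ell$ steps each
$r_i$ and each value $L(y)$ changes by at most $\lambda\ell$.

\textit{(F2)} While a refresh of $(q,\ell)$ runs, $\ell/2\le L\le5\ell$ on its
zone. This follows from (F1), \eqref{eq:lambda}, \eqref{eq:lip} and
\eqref{eq:elig}. If two refreshes ran at the same step with intersecting zones,
their sizes would differ by a factor of at most $10$, hence at most $8$. They
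would be neighbors, which is impossible. Simultaneous refreshes therefore have
disjoint zones. The nominal positions of the involved vehicles remain in
$\B_{4\ell}(q)$, so no vehicle is involved in two refreshes at once.

\textit{(F3)} Given $y$ and $k$, choose a patch $(q,\ell)$ with
$\sqrt2\,\ell\le L^k(y)<2\sqrt2\,\ell$ and $\|q-y\|\le\ell/2$. Let $I$ be the set
of nonnegative steps in $[k-2PT\ell,k]$. Throughout $I$ we have
$\ell\le L\le3\ell$ on $\B_\ell(y)$. Hence either $0\in I$, or a refresh of
$(q,\ell)$ starts and ends in $I$.

Let $\theta(c)$ be the number of vehicles with home $c$, divided by $m(c)$. We
prove by induction on $k$ that
\begin{equation}\label{eq:inv}
\|h_i-r_i^k\|\le20\lambda L^k(r_i^k),\qquad\theta(c)\le1+210K\lambda\le2 .
\end{equation}
At step $0$ we have $\|h_i-r_i^0\|\le2\Lambda=\lambda L_0$, and $\theta\le1$ by
Lemma~\ref{lem:cells}a).

\emph{Effect of one refresh.} Suppose that \eqref{eq:inv} holds when a refresh of
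$(q,\ell)$ starts, and evaluate all quantities at that step. An involved vehicle
has $\|r_i-q\|<3\ell$, so
\[
\|z_i-r_i\|\le E(q)+3\lambda^2\ell\le4\lambda\ell-2\Lambda+3\lambda^2\ell .
\]
The center of its destination is thus within $5\lambda\ell$ of $r_i$. By (F2),
the center of its home is within $100\lambda\ell$ of $r_i$. Both centers lie in
$\B_{4\ell}(q)$. A cell is the origin of at most $2m(c)$ involved vehicles and,
since $z\in\X_{d_0}$, the destination of at most $m(c)$. Lemmas~\ref{lem:comb}
and \ref{lem:route} therefore apply. The refresh needs at most
$4H_0M\ell=T\ell$ steps, and its travelers stay within $(4+20H_0)\ell\le H\ell$
of $q$.

Only cells centered in $\B_{4\ell}(q)$ can gain or lose homes. Let $c$ be such a
cell. If $h_i=c$, then \eqref{eq:inv}, \eqref{eq:lip} and (F2) give
$\|c-r_i\|\le20\lambda(5\ell+\lambda\|c-r_i\|)$. Hence
$\|c-r_i\|\le101\lambda\ell$, and the weight of $i$ is at least
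$\varphi(c)-101\lambda$. An involved vehicle with destination $c$ has weight at
most $\varphi(c)+5\lambda$. By Lemma~\ref{lem:comb}a), the value of $\theta(c)$
at the end of the refresh satisfies
\begin{equation}\label{eq:mix}
\begin{aligned}
\theta^+(c)&\le(1-\varphi(c)+101\lambda)\,\theta(c)+\varphi(c)+5\lambda+2/m(c)\\
&\le(1-\varphi(c))\,\theta(c)+\varphi(c)+210\lambda .
\end{aligned}
\end{equation}
By Lemma~\ref{lem:comb}b), the intermediate values lie between $\theta(c)$ and
$\theta^+(c)$.

\emph{Induction step.} Assume \eqref{eq:inv} at all steps before $k$. Apply (F3)
with $y=r_i^k$. Vehicle $i$ has weight $1$ in any refresh of $(q,\ell)$ that
starts in $I$. Its present home was therefore chosen at a step of $I$, either at
initialization or at the start of a refresh of some size $\ell'$. In the first
case $\|h_i-r_i^k\|\le\lambda L_0+\lambda\ell$. In the second case, (F2) and (F3)
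give $\ell'\le6\ell$, hence $\ell'\le4\ell$, and
$\|h_i-r_i^k\|\le5\lambda\ell'+\lambda\ell\le21\lambda\ell$. Both bounds are at
most $20\lambda L^k(r_i^k)$.

Next apply (F3) with $y=c$. Consider the refreshes $(q',\ell')$ that run at some
step of $I$ and have $c\in\B_{4\ell'}(q')$. By (F2) they do not overlap in time,
and $\ell/4\le\ell'\le4\ell$. There are five such sizes, at most
$(8\sqrt n+1)^n$ centers for each size, and at most ten slots meeting $I$ for
each patch. So there are at most $K$ such refreshes. By \eqref{eq:mix}, each
raises $\max\{\theta(c),1\}$ by at most $210\lambda$. Either $0\in I$, where
$\theta(c)\le1$, or one of these refreshes has $\varphi(c)=1$ and ends in $I$
with $\theta(c)\le1+210\lambda$. In both cases $\theta(c)\le1+210K\lambda$ at
step $k$. This proves \eqref{eq:inv}.

\emph{Conclusion.} Virtual positions move only between adjacent cells. A vehicle
at home satisfies the distance bound of the lemma by \eqref{eq:inv}. For a
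traveler, $y_i^k$ and $r_i^k$ lie in the same zone, so (F2) gives
$\|y_i^k-r_i^k\|\le2H\ell\le4HL^k(r_i^k)$. Finally, a center $c$ belongs to the
zone of at most one running refresh. The number of virtual positions at $c$ is
thus at most $(1+210K\lambda)m(c)+H_0$, which is at most $(1+\eta)m(c)$ by
\eqref{eq:lambda} and $m(c)\ge1/\lambda$.

\subsection{Proof of Lemma \ref{lem:target}}
An unflagged vehicle has $r_i^k\in\W$ and $\|y_i^k-r_i^k\|\le8HL_0$. Hence, for
every vehicle assigned to a large cell $c$, the whole small cell $y_i^k$ lies
within $8HL_0+2\Lambda=\sqrt{\Lambda'}$ of $c$. By Lemma~\ref{lem:cells}c), these
small cells have total volume at most $(1+\eta)|c|$. By Lemma~\ref{lem:virtual},
at most $(1+\eta)^3\Delta|c|/d_0^n$ vehicles are assigned to $c$. By
\eqref{eq:eta} and Lemma~\ref{lem:cells}b), there are enough sites.

The vehicles that are not placed at sites are unflagged. They respect the
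clearances of $\X_{d_1}$ among themselves and from $\Ob$, and they lie in
unmanaged cells. A site is at distance at least $d_1$ from the other sites of its
cell and from everything outside that cell. Thus $a^k\in\X_{d_1}$. The bound
$D_0$ holds because a large cell has diameter at most $4\Lambda'$. At step $0$ we
have $r^0\in\X_{d_0}$ and $E^0=0$, so no vehicle is flagged and $a^0=r^0$.

\subsection{Proof of Lemma \ref{lem:move}}
We first treat changes confined to one ball.

\emph{Claim.} For $1\le d'<d\le2$ and $R\ge2$ there is $R_1=R_1(n,d,d',R)$ such
that the following holds if $\rho\ge R_1$. Let $o\in\W$ and $a,b\in\X_d$, with
$a_i=b_i$ unless both points lie in $\B_R(o)$. Then $a$ and $b$ are joined in
$\X_{d'}$ by a path of length at most $R_1$ in which all motion takes place
inside $\B_{R_1}(o)$.

Consider first a model in which the ball is $\B_R(0)$ and the obstacle set is
either empty or the half-space $\{y:\nu^\top y\le0\}$. In the empty case let
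$\nu$ be any unit vector. Call the vehicles in $\B_R(0)$ inner and the others
outer. This division is the same for $a$ and $b$. Put $\beta:=1-d'/d$.

Push each outer vehicle radially from its radius $s>R$ to
\[
\psi_t(s):=s+t\,\big(30R-\beta(s-R)\big)_+,\qquad 0\le t\le1 .
\]
We have $\psi_t(s)\ge s$ and $\psi_t'\ge1-\beta$. For unit vectors $w,w'$,
\[
\|\psi_t(s)w-\psi_t(s')w'\|^2=(\psi_t(s)-\psi_t(s'))^2
+\psi_t(s)\psi_t(s')\|w-w'\|^2\ge(1-\beta)^2\|sw-s'w'\|^2 .
\]
So the outer vehicles remain $d'$-separated. Their distances to the inner
vehicles and to the half-space do not decrease. At $t=1$ they lie outside
$\B_{31R}(0)$.

Next dilate the inner vehicles from $a_i$ to $4a_i$. Move them one at a time to
$4b_i+20R\nu$, and then one at a time to $4b_i$. In each of these moves, the two
endpoints and the resting inner vehicles form a $4d$-separated subset of
$\B_{24R}(0)$, at distance at least $2d$ from the half-space. The balls of radius
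$d$ about the resting inner vehicles are therefore disjoint and miss the
endpoints. Follow the segment between the endpoints, replacing each chord through
one of these balls by a shortest arc on its sphere. This is where $n\ge2$ is
used. The route is at most $\pi/2$ times as long as the segment, stays in
$\B_{25R}(0)$, and keeps distance at least $d$ from the half-space and from all
other vehicles. Finally, undo the dilation and the push.

The number of inner vehicles is bounded in terms of $n$ and $R$. Hence one number
$F(d,d',R)\ge R$, which also depends on $n$, bounds both the length of the path
and the radius within which motion occurs. Clearance from the half-space was used
only for vehicles within that radius.

For the actual workspace, put $\zeta:=(d-d')/3$ and
$F(R):=F(d-\zeta,d'+\zeta,R)$. If $\dist(o,\Ob)\ge F(R)+1$, use the model without
obstacle, centered at $o$. Otherwise let $p\in\partial\W$ be nearest to $o$. Use
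the model centered at $p$, with the tangent half-space and radius
$R_*:=R+F(R)+1$. If $\rho\ge F(R_*)^2/\zeta$, then by \eqref{eq:flat} the
distances to $\Ob$ and to the half-space differ by at most $\zeta/2$ on
$\B_{F(R_*)}(p)$. The model thus applies with $d-\zeta$ and $d'+\zeta$, and its
path lies in $\X_{d'}$. This proves the claim.

We now prove the lemma. Put $d'':=(d+d')/2$. By Lemma~\ref{lem:cells}, there is a
cell size $\Lambda_*$ for which each cell has strictly more $d''$-sites than any
$d$-separated subset of it has points. Call a cell active if it contains $a_j$ or
$b_j$ for some $j$ with $a_j\ne b_j$. We proceed in three phases.
\begin{itemize}
\item[1)] In each active cell, move all vehicles to distinct sites.
\item[2)] Split the vehicles that must change cell into a bounded number of
groups by Lemma~\ref{lem:comb}b). Group by group, move each vehicle to a site of
its destination cell that is vacant when the group starts.
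\item[3)] In each active cell, move all vehicles from their sites to their
positions in $b$.
\end{itemize}
A vacant site exists in phase 2), because between groups the count of a cell lies
between its counts in $a$ and in $b$.

Call phase 1), each group of phase 2), and phase 3) a round. A round has at most
one operation per active cell, where a transfer is attached to its origin. The
initial and final positions of an operation lie within $R:=6\Lambda_*+D$ of the
center of that cell. Performing any subset of the operations of a round gives a
configuration in $\X_{d''}$. Indeed, sites are at distance at least $d''$ from
the complement of their cell, no site is used twice, and the vehicles that are
not parked at sites form a subconfiguration of $a$ or of $b$.

Each operation can therefore be carried out by the claim, applied to $d''$, $d'$
and $R$. Color the cells with a bounded number of colors so that centers of the
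same color are more than $2R_1+2$ apart. In each round, process the colors in
turn and run the operations of one color simultaneously. Vehicles moved by
different operations remain more than $2$ apart, so the combined motion stays in
$\X_{d'}$. Its length is at most $R_1$ times the number of colors times the
number of rounds, a bound that depends only on $n,d,d',D$.

When vehicle $i$ first moves, its position $a_i$ is within $R_1$ of the center of
an active cell. It is then within $R_1+2\Lambda_*+D$ of some $a_j$ with
$a_j\ne b_j$. It remains to take $R_0$ larger than this number, the length bound,
and $8\Lambda_*^2$.

\end{document}
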